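# Convergence Limits and System Design for Federated Learning over Fading Channels without Transmitter Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning (FL), the server needs only the average of the client updates, yet orthogonal access makes the upload time linear in the number $K$ of clients. Over-the-air computation removes this growth when clients can pre-compensate their channels. In this paper, we prove that on a Rayleigh fast-fading uplink no code removes it when they cannot, even if the server knows every channel coefficient. For estimating any bounded function of independent client data, $n$ channel uses are no more useful than a protocol in which clients speak one at a time, with a transcript of entropy $\tilde O(n)$. Consequently, averaging $d$-dimensional updates to mean squared error $D$ takes $\tilde\Theta(d\min\{K,1/D\})$ channel uses. For high-accuracy strongly convex training with fresh clients in each epoch, we determine the minimum training time over all learning rules and channel codes, up to logarithmic factors. The cohort size and local workload that attain it follow in closed form.

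**Index Terms**—Federated learning, over-the-air computation, fading channels, converse bounds, system design.

## I. Introduction

Federated learning trains a model through repeated aggregation of updates computed by clients [2]. Over a wireless network, its speed is governed by one tradeoff. More clients per epoch give a more accurate update, but they must share the uplink. Wan et al. [1] optimize this tradeoff for federated averaging over orthogonal channels, where the upload cost is proportional to $K$.

Such a design leaves a basic question open: is the linear cost caused by orthogonal access, or by the channel? The medium adds the transmitted signals, and a sum is exactly what the server wants. If the clients know their channel phases, all $K$ updates can be added in the time needed to send one. Aligning the phases of many simple devices is difficult, however, and much effort has gone into aggregation without channel state information at the transmitters (CSIT).

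Capacity arguments do not answer the question. The average has about as many bits as a single update, so cut-set bounds allow an upload time independent of $K$. A converse must exclude structured codes, energy detection, and all their combinations with joint decoding. We prove such a converse.

### A. Related works

Joint designs of learning and communication, including [1], [3] and the recent [4], start from a particular training rule and transmission scheme. Optimization lower bounds such as [5] cover all training rules, but count epochs and ignore their airtime. A recent account of learning under communication constraints is [6].

Nazer and Gastpar [7] showed that structured codes can compute a sum much faster than its terms can be delivered. Analog aggregation brings this gain to FL [8], and Lee, Barnes and Özgür [9] quantify it for statistical estimation over the non-fading Gaussian channel. Schemes that avoid transmitter phase knowledge use energy detection or receiver combining [10], [11]; see the survey [12]. These are achievability results.

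The closest converses concern degrees of freedom. Niesen and Whiting [13] bound the lattice implementation of compute-and-forward. Davoodi and Jafar [14] show that finite-precision CSIT destroys the multiplexing gain of a broadcast channel. Both fix the number of users and let the power grow. We know of no earlier lower bound on aggregation time that grows with $K$, holds at finite power, and covers all codes with perfect receiver channel knowledge. For clients that send separate messages, such bounds are known [15], [16].

Our proof uses several existing ideas: the less-noisy channel order in its $\chi^2$ form [17], random Fourier features [18], decomposition into dense balls and a pseudorandom remainder [19], Hermite expansion of likelihood ratios [20], and density restoration from communication complexity [21]. The statistical step follows [16].

### B. Contributions

1. We reduce the fading uplink to protocols in which clients speak one at a time, at a polylogarithmic cost per channel use. The reduction holds for all encoders and every bounded target function of independent inputs.
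2. We determine the airtime of averaging up to logarithmic factors. At accuracy of order $1/K$, this improves the cut-set bound by a factor $\tilde\Omega(K)$. We also prove that modulo-two sums need airtime $\tilde\Omega(dK)$.
3. We determine the minimum training time in the high-accuracy regime, up to logarithmic factors. Client sampling with orthogonal uploads attains it.

## II. System Model and Problem Formulation

### A. Federated learning process

Client $j$ has a loss $f_j$ on $\mathbb R^d$, and the global loss is the population mean $f=\mathbb E_jf_j$. Training takes $G$ global epochs.

In each epoch the server broadcasts an arbitrary message, and $K$ fresh clients are drawn independently from the population. Each makes $E_l$ stochastic gradient calls at adaptively chosen points. It then transmits an arbitrary function of the broadcast, the replies and its private randomness. Each client takes part in one epoch only. Shared randomness independent of the data and the channel is allowed. The server finally outputs a model $\hat w$.

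| Notation | Definition |
|---|---|
| $K$, $d$ | Clients available per epoch; model dimension |
| $G$, $E_l$ | Global epochs; local gradient calls per epoch |
| $n$, $P$ | Uplink channel uses; power per client |
| $\sigma^2$, $\zeta^2$ | Gradient noise; gradient variance across clients |
| $T_d$, $C_n$ | Broadcast time; time per gradient call |

### B. Major problems and system model

*1) Communication model:* In a block of $n$ channel uses, client $k$ maps its private data and randomness $W_k$ to a codeword $X_k\in\mathbb C^n$ with $\|X_k\|^2\le nP$. The server receives

$$Y_t=\sum_{k=1}^K h_{k,t}X_{k,t}+Z_t,\qquad t=1,\dots,n, \tag{1}$$

where all $h_{k,t}$ and $Z_t$ are independent $\mathcal{CN}(0,1)$ variables. The server observes $O=(h_t,Y_t)_{t\le n}$. The clients know neither $h$ nor $Y$ during the block. Between blocks, the broadcast may contain everything the server has seen. We assume $P\ge1$.

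*2) Computation model:* Time is measured in channel uses. Besides uploading, each epoch takes $T_0=T_d+E_lC_n$. If $n$ is the total length of all blocks, the training time is $T=n+GT_0$.

### C. Problem formulation

The *aggregation time* $n^*(D)$ is the shortest block length for which some code guarantees

$$\frac1d\,\mathbb E\Big\|\hat g-\frac1K\sum_kg_k\Big\|^2\le D\quad\text{for all }g_1,\dots,g_K\in[-1,1]^d.$$

The *training time* $T^*(\epsilon)$ is the least $T$ for which some scheme guarantees $\mathbb Ef(\hat w)-f^*\le\epsilon$ on every problem satisfying the assumptions below.

Logarithms are natural. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of logarithms of $n,d,K,P$ and the accuracy and conditioning parameters.

## III. FL Convergence Analysis

### A. Preparations

**Assumption 1.** The loss $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|w^*\|\le R$.

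**Assumption 2.** Each gradient call is conditionally unbiased for $\nabla f_j$, with variance at most $\sigma^2$. Also, $\mathbb E_j\|\nabla f_j(w)-\nabla f(w)\|^2\le\zeta^2$ for all $w$. We write $v^2=\zeta^2+\sigma^2/E_l>0$.

**Definition 1.** A *polling protocol* has finitely many turns. In each turn, one client, determined by the earlier messages, sends a message from a finite alphabet to everyone. Its law depends only on the earlier messages and that client's $W_k$. The transcript is denoted by $\Pi$.

The probability of a transcript given $(W_1,\dots,W_K)$ is a product of one factor per client. Thus independent inputs remain independent given $\Pi$.

### B. Results on the uplink

**Theorem 1.** There are absolute constants $c_1,c_2$ with the following property. Let $W_1,\dots,W_K$ be independent, and let $F$ be a real vector-valued function of them with $\|F\|\le1$. For every code of length $n$ and every $\eta\in(0,1/2]$, there is a polling protocol with

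$$H(\Pi)\le c_1\,n\,\log^{c_2}\frac{nK(1+P)}{\eta}$$

and

$$\mathbb E\|F-\mathbb E[F|\Pi]\|^2\le\mathbb E\|F-\mathbb E[F|O]\|^2+\eta. \tag{2}$$

The proof is in Appendices A–D.

The protocol does not reproduce the channel output. Instead, each channel use is first replaced by random binary measurements of the input at all scales. A measurement at a scale comparable to or above the server's uncertainty can be replaced by sampling a few clients. After further polling, the remaining measurements are jointly almost pure noise.

**Theorem 2.**

(a) Let $\xi_k=\xi_k(W_k)\in\mathbb R^d$ be functions of independent inputs, with $\mathbb Ee^{\langle a,\xi_k\rangle}\le e^{\|a\|^2/2}$ for all $a$. Every code of length $n$ satisfies

$$\mathbb E\Big\|\mathbb E\Big[\sum_k\xi_k\,\Big|\,O\Big]\Big\|^2\le n\Lambda,\qquad \Lambda=c_3\log^{c_2}\big(2nKd(1+P)\big), \tag{3}$$

where $c_3$ is an absolute constant.

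(b) If $\min\{K,1/D\}$ exceeds an absolute constant, then

$$n^*(D)=\tilde\Theta\big(d\min\{K,1/D\}\big).$$

(c) Recovering the modulo-two sum of $K$ independent uniform $d$-bit strings with bit error rate at most $1/4$ requires $n=\tilde\Omega(dK)$.

The proof is in Appendix E.

The mutual information bound gives only $2Kn\log(1+KP)$ on the right of (3). The theorem removes the factor $K$, and this depends on the absence of CSIT. If client $k$ could send $\sqrt P\,g_{k,t}\bar h_{k,t}/|h_{k,t}|$, then $\operatorname{Re}Y_t/(K\sqrt P\,\mathbb E|h|)$ would be unbiased with variance at most $1/K$. Hence accuracy $D=1/K$ costs $d$ channel uses with phase knowledge and $\tilde\Theta(dK)$ without it.

**Remark 1.** The converses also cover known path losses and independent client dropouts, since these can be made part of the encoders. With $M$ independently faded receive antennas they hold with $nM$ in place of $n$, since the antennas observe repetitions of the same input.

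### C. Results on training

**Theorem 3.** Under Assumptions 1 and 2, let $\epsilon\le\mu R^2/40$. Every scheme that guarantees accuracy $\epsilon$ satisfies

$$n=\tilde\Omega\Big(\frac{dv^2}{\mu\epsilon}\Big),\qquad G\ge\frac{v^2}{4K\mu\epsilon}. \tag{4}$$

Conversely, let $1\le J\le K$ and $\epsilon\le v^2/(JL)$. Mini-batch stochastic gradient descent with $J$ orthogonal uploads per epoch guarantees accuracy $\epsilon$ with

$$n=\tilde O\Big(\frac{dv^2}{\mu\epsilon}\Big),\qquad G=\tilde O\Big(\frac{v^2}{J\mu\epsilon}\Big). \tag{5}$$

The proof is in Appendix F.

The airtime in (4) depends on $K$ only through logarithms. More clients reduce the number of epochs, but the uploads must become longer by nearly the same factor.

## IV. Design Principle for FL

### A. Bandwidth setting

**Theorem 4.** Let $T_0>0$ and $J^*=\min\{K,\lceil T_0/d\rceil\}$. If $\epsilon\le\min\{\mu R^2/40,\ v^2/(J^*L)\}$, then

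$$T^*(\epsilon)=\tilde\Theta\left(\frac{\zeta^2+\sigma^2/E_l}{\mu\epsilon}\Big(d+\frac{T_d+E_lC_n}{K}\Big)\right). \tag{6}$$

This is attained by scheduling $J^*$ clients per epoch on orthogonal channels. The proof is in Appendix F.

Thus clients should be added until the upload takes about as long as the rest of the epoch. In this regime, no other learning rule or access scheme improves the result by more than logarithmic factors.

### B. $E_l$ setting

For $\zeta,C_n>0$, the expression in (6) is minimized, up to integer rounding, at

$$E_l^*=\max\Big\{1,\ \frac\sigma\zeta\sqrt{\frac{Kd+T_d}{C_n}}\Big\}.$$

Expensive communication and noisy gradients favor more local work. Heterogeneity favors less, because local work cannot average out differences between clients.

## V. Conclusion

Without CSIT, superposition on a Rayleigh fast-fading uplink gives at most a polylogarithmic gain for aggregation. An upload cost linear in the number of useful clients is therefore a property of this channel, and it determines the minimum training time at high accuracy.

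The exponent $c_2$ is large and has not been optimized, so the results concern scaling. They contain $\log n$, and hence do not bound capacity as $n\to\infty$ with $K$ fixed. Slowly varying fading, and clients that retain their data across epochs while receiving feedback, remain open.

## Appendix A: Preparations

### A. Shorthand notations

Put $\ell=\lceil\log(nK(1+P)/\eta)\rceil+\ell_0$ and $\delta=e^{-2\ell}$, where $\ell_0$ is a sufficiently large absolute integer. We write $\operatorname{poly}(\ell)$ for a quantity bounded by a fixed power of $\ell$. The input $x\in\mathbb C^K$ of one channel use satisfies $1+\|x\|^2\le e^\ell$.

Under any given law, a prime denotes an independent copy, and $F^\circ=F-\mathbb EF$. For an observation $U$, define

$$\operatorname{mmse}(U)=\mathbb E\|F-\mathbb E[F|U]\|^2,\qquad \Gamma(U)=\mathbb E\|\mathbb E[F^\circ|U]\|^2.$$

Their sum is the variance of $F$. Since $\|F\|\le1$, changing the joint law by $p$ in total variation changes the mmse by at most $4p$.

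The single-use comparisons below hold for *every* joint law of $(F,x)$ on the stated input set. They can therefore be applied conditionally on other observations, provided the compared channels use fresh randomness.

### B. Probes

A *probe of scale $r$* draws $\omega\in\mathbb C^K$ with independent $N(0,r^{-2})$ real and imaginary parts, and a uniform phase $\varphi$. It outputs $(\omega,\varphi,B)$, where $B\in\{\pm1\}$ has conditional mean $\frac12\cos(\operatorname{Re}\langle\omega,x\rangle+\varphi)$. We use the scales $r=1,2,4,\dots,2^\ell$. Let

$$\kappa_r(x,x')=\exp\big(-\|x-x'\|^2/(2r^2)\big).$$

For any $z$, the statistic $\chi_z=4Be^{-i(\varphi+\operatorname{Re}\langle\omega,z\rangle)}$ has mean $e^{i\operatorname{Re}\langle\omega,x-z\rangle}$ given $(\omega,x)$. Gaussian integration gives

$$\mathbb E[\operatorname{Re}\chi_z|x]=\kappa_r(x,z),\qquad \mathbb E[\omega\operatorname{Im}\chi_z|x]=\kappa_r(x,z)\frac{x-z}{r^2}. \tag{7}$$

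### C. A lemma for comparing observations

**Lemma 1.**

(a) Suppose $U$ has density $\mathcal L_x$ given $x$, relative to a probability measure $P_0$. Put $\mathcal L=\mathbb E_x\mathcal L_x$ and $Q(x,x')=\int\mathcal L_x\mathcal L_{x'}\,dP_0$. Then

$$\Gamma(U)\le2\,\mathbb E[\langle F^\circ,F^{\circ\prime}\rangle Q]+2P_0(\mathcal L<1/2).$$

(b) Suppose a Hilbert-space-valued statistic $\hat b(U)$ has mean $b(x)$ given $(F,x)$, and $\mathbb E|\langle a,\hat b\rangle|^2\le A\|a\|^2$ for all $a$. Then $\|\mathbb E[F^\circ\otimes b(x)]\|^2\le A\,\Gamma(U)$.

(c) Suppose two channels satisfy $\Gamma(U)\le A\,\Gamma(V)+\delta$ for all laws, with $A\ge1$. Then $\lceil2A\ell\rceil$ independent uses of $V$ have mmse at most $\operatorname{mmse}(U)+2\delta$.

**Proof:** (a) We have $\Gamma(U)=\int\|\mathbb E[F^\circ\mathcal L_x]\|^2\mathcal L^{-1}dP_0$. The integrand is at most $4\mathcal L$. Split the integral at $\mathcal L=1/2$.

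(b) For each coordinate put $y_i=\mathbb E[F_i^\circ|U]$. Then $\mathbb E[F_i^\circ b]=\mathbb E[y_i\hat b]$, whose squared norm is at most $A\,\mathbb Ey_i^2$ by Cauchy–Schwarz. Sum over $i$.

(c) Let $m_j$ be the mmse after $j$ uses of $V$. Apply the hypothesis conditionally on those uses and average. This gives $m_j-\operatorname{mmse}(U)-\delta\le A(m_j-m_{j+1})$. So the left side is at most $(1-1/A)^j$. ∎

For a probe, take $P_0$ to have a fair independent bit. Then $\mathcal L_x\ge1/2$ and $Q=1+\kappa_r/8$, so

$$\Gamma(\text{probe})\le\tfrac14\,\mathbb E[\langle F^\circ,F^{\circ\prime}\rangle\kappa_r(x,x')]. \tag{8}$$

## Appendix B: Lemma 2

**Lemma 2.** Let $U=(h,Y)$ be one use of (1). There is $m=\operatorname{poly}(\ell)$ such that, for every law with $1+\|x\|^2\le e^\ell$, observing $m$ probes of each scale gives mmse at most $\operatorname{mmse}(U)+2\delta$.

**Proof:** Put $\beta=\ell^{-3}$. For a center $z$ and a radius $\rho\in[1,e^{\ell/2}]$, write

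$$u=\frac{x-z}\rho,\qquad \tau=1-\|u\|^2-\rho^{-2},\qquad c=\langle u,u'\rangle.$$

Let $r$ be the scale with $\rho\le r<2\rho$. Call a law *flat* if, for some $(z,\rho)$,

$$0\le\tau\le\beta\ \text{ always},\qquad \Pr(|c|>\beta)\le e^{-\ell^2}.$$

*Step 1: under a flat law, low moments control the channel.* The output is equivalent to $(h,(Y-\sum_kh_kz_k)/\rho)$. Given $x$, this is circular Gaussian with covariance $I+M_x$, where

$$M_x=\begin{pmatrix}0&\bar u\\u^{\mathsf T}&-\tau\end{pmatrix}.$$

The nonzero eigenvalues of $M_x$ solve $a(a+\tau)=\|u\|^2<1-\tau$, so they lie in $(-1,1)$. Take $P_0=\mathcal{CN}(0,I)$. For $\theta\in[0,1]$, the relative densities with covariances $I+\theta M_x$ and $I+M_{x'}$ have inner product

$$\frac1{\det(I-\theta M_xM_{x'})}=\frac1{|1-\theta c|^2-\theta\tau\tau'}=\sum_{q\ge0}\theta^qQ_q, \tag{9}$$

$$Q_q=\sum_{i+j+k=q}\binom{i+j}i\binom{i+k}i(\tau\tau')^ic^j\bar c^k.$$

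The first expression is a Gaussian integral. The second follows because $M_xM_{x'}$ has at most two nonzero eigenvalues, with sum $2\operatorname{Re}c+\tau\tau'$ and product $|c|^2$.

Since $1-|c|\ge\rho^{-2}+(\tau+\tau')/2$, we always have

$$\sum_q|Q_q|\le\big((1-|c|)^2-\tau\tau'\big)^{-1}\le\rho^4\le e^{2\ell}.$$

If $|c|\le\beta$, comparison with the coefficients of $(1-3\theta+\theta^2)^{-1}$ gives $|Q_q|\le(3\beta)^q$. Flatness therefore implies

$$\mathbb E|Q_q|\le2(3\beta)^q\quad(q\le\ell),\qquad \sum_{q>\ell}\mathbb E|Q_q|\le e^{-3\ell}. \tag{10}$$

The Ornstein–Uhlenbeck operator with correlation $\sqrt\theta$ changes the covariance $I+M_x$ to $I+\theta M_x$. Hence (9) shows that $\mathcal L=1+\sum_{q\ge1}\mathcal L^{(q)}$, where $\mathcal L^{(q)}$ has Hermite degree $2q$ and squared norm $\mathbb EQ_q$.

Gaussian hypercontractivity [22] states that $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for a polynomial of degree $k$ and $p\ge2$. Thus

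$$\Big\|\sum_{q=1}^\ell\mathcal L^{(q)}\Big\|_{3\ell}\le\sqrt2\sum_{q\ge1}\big(3\ell\sqrt{3\beta}\big)^q\le\frac1{4e}.$$

Apply Markov's inequality to this sum and Chebyshev's inequality to the tail, each at level $1/4$. We get $P_0(\mathcal L<1/2)\le17e^{-3\ell}$.

Define $b_{ijk}(x)=(\ell\tau)^i\,u^{\otimes j}\otimes\bar u^{\otimes k}$. For $i+j+k\le\ell$, each binomial coefficient in $Q_q$ is at most $\ell^i$. Lemma 1(a) and (10) give

$$\Gamma(U)\le2\sum_{i+j+k\le\ell}\|\mathbb E[F^\circ\otimes b_{ijk}]\|^2+42e^{-3\ell}. \tag{11}$$

*Step 2: probes estimate these moments.* Fix $x$ and write $\kappa=\kappa_r(x,z)$. Then $0\le1-\kappa<0.4$. By (7), an average over 200 probes estimates $1-\kappa$ without bias and with second moment at most $1/4$. A product of $j$ independent such estimates has mean $(1-\kappa)^j$ and $L^2$ norm at most $2^{-j}$.

Truncate the series for $1/\kappa$ and $\log\kappa$ in powers of $1-\kappa$ at degree $\ell^2$. This gives estimators of both, with $L^2$ norm at most 2 and bias at most $2^{-\ell^2}$.

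By (7), $(r^2/\rho)\,\omega\operatorname{Im}\chi_z$ has mean $\kappa u$ and second-moment operator at most $128I$. Multiply it by an independent estimator of $1/\kappa$. Also use $\tau=1-\rho^{-2}+2(r/\rho)^2\log\kappa$. Averaging $\operatorname{poly}(\ell)$ copies gives estimators $\hat u,\hat\tau$ with bias at most $8\cdot2^{-\ell^2}$ and

$$\mathbb E[\hat u\hat u^*|x]\preceq(1+1/\ell)I,\qquad \mathbb E[(\ell\hat\tau)^2|x]\le1.$$

A tensor product of at most $\ell$ independent copies estimates $b_{ijk}$ with bias at most $e^{-3\ell}$ and second-moment operator at most $eI$. Apply Lemma 1(b) to its mean and use (11). For every flat law we obtain

$$\Gamma(U)\le A\,\Gamma(V_1)+43e^{-3\ell}, \tag{12}$$

where $1\le A=\operatorname{poly}(\ell)$ and $V_1$ consists of $\operatorname{poly}(\ell)$ probes of each scale.

*Step 3: probes reduce any law to flat laws.* Start at $(z,\rho)=(0,e^{\ell/2})$ and maintain $1+\|x-z\|^2\le\rho^2$. At each stage consider the balls

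$$\mathcal B(y)=\{x:\ 1+\|x-y\|^2\le(1-\beta^2/2)\rho^2\}.$$

If they are empty, stop. Otherwise, start a list with $z$. Repeatedly add a center whose ball has mass above $e^{-3\ell^2}$ outside the listed balls. Mass refers to the law of $x$ given the earlier stage outcomes. The list has at most $1+e^{3\ell^2}$ entries.

Test each listed $y$ by thresholding the empirical mean of $\operatorname{Re}\chi_y$ over fresh probes of scale $r$. The test should accept if $x\in\mathcal B(y)$, and reject if $1+\|x-y\|^2>(1-\beta^2/4)\rho^2$. Either answer is allowed in between. The values of $\kappa_r(x,y)$ in the two cases differ by at least $\beta^2/60$. By Hoeffding's inequality, $\operatorname{poly}(\ell)$ probes make all tests correct except with probability $e^{-3\ell}$.

If some center is accepted, move to the first one and multiply $\rho^2$ by $1-\beta^2/4$. Otherwise stop. Record only this outcome. There are at most $4\ell/\beta^2+1$ stages.

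Let $\mathcal R$ be the record of the ideal process in which wrong tests are corrected, and define the lists from this process. The record computed from the probes equals $\mathcal R$ except with probability $\operatorname{poly}(\ell)e^{-3\ell}$.

On stopping, $x$ lies outside all listed balls. In particular $0\le\tau\le\beta$. Suppose that this stop had probability at least $e^{-\ell^2}$ given the earlier outcomes. Then every ball has mass at most $e^{-2\ell^2}$ given $\mathcal R$. For fixed $u'$, the set $|c|>\beta$ is covered by the four balls with centers

$$z+\frac{\rho\beta}{\sqrt2}\,a\,u',\qquad a\in\{\pm1,\pm i\}.$$

So the conditional law is flat. The other stops have total probability at most $\operatorname{poly}(\ell)e^{-\ell^2}$.

Use $\Gamma(U)\le\Gamma(\mathcal R)+\mathbb E\,\Gamma(U\mid\mathcal R)$ and apply (12) conditionally. Then replace $\mathcal R$ by the computed record. This gives $\Gamma(U)\le A\,\Gamma(V)+\delta$, where $V$ consists of $\operatorname{poly}(\ell)$ probes of each scale. Lemma 1(c) completes the proof. ∎

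## Appendix C: Lemma 3

In a *sampling round*, each client $k$ independently reveals $x_k$ with a probability $q_k$ that may depend on $x_k$. Otherwise it is silent.

**Lemma 3.** Fix $z$ and $r$, and put $a_k=|x_k-z_k|^2/r^2$. On inputs with $\sum_ka_k\le A$, a sampling round with $q_k=\min\{1,2Aa_k\}$ has mmse no larger than that of a probe of scale $r$.

**Proof:** Choose unit vectors $\Phi(a)$ in a real Hilbert space with $\langle\Phi(a),\Phi(b)\rangle=e^{-|a-b|^2/(2r^2)}$. Put $\Delta_k=\Phi(x_k)-\Phi(z_k)$. Then $\|\Delta_k\|^2\le a_k$ and $\langle\Phi(x_k),\Delta_k\rangle=\|\Delta_k\|^2/2$.

Let $\hat\Phi_k=\Phi(z_k)+\Delta_k/q_k$ if client $k$ speaks, and $\hat\Phi_k=\Phi(z_k)$ otherwise. Given $x$, its mean is $\Phi(x_k)$ and its second-moment operator is

$$\Phi(x_k)\Phi(x_k)^{\mathsf T}+s_k\Delta_k\Delta_k^{\mathsf T},\qquad s_k=(1-q_k)/q_k.$$

Take $s_k=0$ when $a_k=0$. In all cases $s_ka_k\le1/(2A)$.

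The norm of this operator is the largest eigenvalue $\nu\ge1$ of a Gram matrix $\begin{pmatrix}1&b\\b&g\end{pmatrix}$, where $g=s_k\|\Delta_k\|^2\le1/2$ and $b^2=s_k\|\Delta_k\|^4/4\le a_k/(8A)$. From $(\nu-1)(\nu-g)=b^2$ we get $\nu\le1+a_k/(4A)$.

Thus $\bigotimes_k\hat\Phi_k$ is unbiased for $\bigotimes_k\Phi(x_k)$, with second-moment operator at most $e^{1/4}I$. Lemma 1(b) gives

$$\mathbb E[\langle F^\circ,F^{\circ\prime}\rangle\kappa_r]\le e^{1/4}\,\Gamma(\text{sampling round}).$$

Combine this with (8). ∎

## Appendix D: Proof of Theorem 1

*Step 1: replace the channel by probes.* Round the real and imaginary parts of every symbol toward zero, to multiples of $\delta$. The alphabet has at most $e^{6\ell}$ points. Given the inputs, the divergence between the old and new output laws is at most $2nK\delta^2$. By Pinsker's inequality, the total variation change is at most $e^{-3\ell/2}$.

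Write $x_t=(x_{k,t})_k$ for the rounded input at time $t$. Apply Lemma 2 to each time in turn, conditionally on the observations at the other times. The mmse $M_0$ given all the probes satisfies

$$M_0\le\operatorname{mmse}(O)+4e^{-3\ell/2}+2n\delta. \tag{13}$$

Call the $m$ probes with a common time and scale a *group*. There are $n(\ell+1)$ groups. Put $N=m(\ell+1)$ and $\lambda=N+4\ell$.

Let $h_2$ be the binary entropy. We have $h_2(q)\le q\log(e/q)\le q\log K+1/K$. So a sampling round in which $\bar q$ clients speak on average has entropy at most $1+7\ell\bar q$.

*Step 2: define a potential.* A *state* consists of a polling protocol and, for each transcript, a set of deleted groups. The protocol's randomness is independent of that of the probes. A state is *admissible* if

$$\operatorname{mmse}(\Pi,\text{remaining probes})\le M_0+16\delta\,\mathbb E[\#\text{deleted groups}]. \tag{14}$$

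The empty protocol with no deletions is admissible. Sending more messages preserves admissibility.

For a transcript, let $V_{k,t}=\operatorname{Var}(x_{k,t}|\Pi)$ and $V_t=\sum_kV_{k,t}$. Call time $t$ *live* if it has a remaining group, and let $r_t$ be its largest remaining scale. With $\alpha=1-1/\ell$, define

$$\psi_t=\log\Big(1+\sum_kV_{k,t}^\alpha\Big)\in[0,3\ell],$$

$$\Psi=H(\Pi)+A_1\,\mathbb E[\#\text{remaining groups}]+A_2\,\mathbb E\sum_t\psi_t.$$

The weights $A_1,A_2=\operatorname{poly}(\ell)$ are chosen below. Initially $\Psi\le n\operatorname{poly}(\ell)$. Each $\psi_t$ is concave and increasing in the variances, so further messages cannot increase its expectation.

We now give two moves that lower $\Psi$. In Steps 3 and 4, all probabilities are conditional on the current transcript.

*Step 3: delete a coarse group.* Suppose a live time has $V_t\le8\lambda r_t^2$. Let $z=\mathbb Ex_t$ and $a_k=|x_{k,t}-z_k|^2/r_t^2$.

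Run a sampling round with $q_k=\min\{1,a_k\}$. Let $\hat a$ be the sum of $\max\{1,a_k\}$ over the speakers, and declare success if $\hat a\le16\lambda$. Since $\mathbb E\hat a\le8\lambda$, success has probability at least $1/2$. Moreover,

$$\mathbb E[e^{-\hat a}|x_t]\le\exp\Big(-(1-1/e)\sum_ka_k\Big).$$

So the event of success together with $\sum_ka_k>64\lambda$ has probability at most $\delta$.

On success, run $m$ fresh rounds of Lemma 3 with $A=64\lambda$, and delete the group $(t,r_t)$. Conditional on $\sum_ka_k\le A$, that lemma shows that the mmse does not increase. Removing the exceptional event on both sides costs at most $8\delta\le16\delta\Pr(\text{success})$. Hence the new state is admissible.

The added entropy is at most $h_0=(m+1)(1+112\ell A\lambda)$. Take $A_1=2h_0+2$. The move then lowers the conditional potential by at least 1.

*Step 4: ask one client a question.* Suppose every live time has $V_t>8\lambda r_t^2$. Suppose also that, for some client $k$ and set $\mathcal T$ of live times,

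$$\mathbb E\exp\Big(-\sum_{t\in\mathcal T}\frac{|x_{k,t}-x'_{k,t}|^2}{2r_t^2}\Big)>e^{1/K-\lambda s},\qquad s=\sum_{t\in\mathcal T}\frac{V_{k,t}}{V_t}. \tag{15}$$

Then $1/K<\lambda s\le\lambda n$. By averaging, there is a codeword $z$ such that

$$\Delta=\sum_{t\in\mathcal T}\frac{|x_{k,t}-z_t|^2}{2r_t^2}\quad\text{satisfies}\quad p:=\mathbb Ee^{-\Delta}>e^{-\lambda s}.$$

Client $k$ answers "yes" with probability $e^{-\Delta}$, and "no" otherwise.

The entropy of the answer is at most $7\ell p\lambda s$. Indeed, $p\log(1/p)\le p\lambda s$. If $\lambda s\ge1$, the other term of $h_2(p)$ is at most $p$. If $\lambda s<1$, then $p>1/e$ and $1-p<\lambda s$, so that term is at most $\lambda s\log(eK)$.

The divergence of the law given "yes" from the current law equals $\log(1/p)-\mathbb E[\Delta|\text{yes}]$. It is nonnegative, so $\mathbb E[\Delta|\text{yes}]\le\lambda s$. The variances given "yes" therefore satisfy

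$$\sum_{t\in\mathcal T}\frac{V^{\rm yes}_{k,t}}{V_t}\le\frac{2\lambda s}{8\lambda}=\frac s4. \tag{16}$$

By independence, the other clients' variances do not change. For $t\in\mathcal T$ with $V_{k,t}>0$, let $y_t$ be the ratio of the new variance of client $k$ to the old one. Then $\mathbb Ey_t\le1$. The weighted arithmetic–geometric mean inequality gives

$$y^\alpha\le(2\alpha-1)y+2(1-\alpha)\sqrt y=1+\alpha(y-1)-\frac{(1-\sqrt y)^2}\ell.$$

Since $V_t\ge1$ and $K^{1-\alpha}\le e$, we also have

$$\frac{V_{k,t}^\alpha}{1+\sum_jV_{j,t}^\alpha}\ge\frac{V_{k,t}}{4V_t}.$$

By concavity of the logarithm, $\mathbb E\sum_t\psi_t$ falls by at least

$$\frac p{4\ell}\sum_{t\in\mathcal T}\frac{V_{k,t}}{V_t}\Big(1-\sqrt{y_t^{\rm yes}}\Big)^2\ge\frac p{4\ell}\Big(\frac s2-\frac s4\Big)=\frac{ps}{16\ell}.$$

Here we used $(1-\sqrt y)^2\ge\frac12-y$ and (16). Take $A_2=16\ell(7\ell\lambda+1)$. The move lowers the conditional potential by at least $ps\ge g_0:=e^{-\lambda n}/(K\lambda)$.

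*Step 5: the remaining probes are uninformative.* Choose an admissible state whose potential exceeds the infimum by less than $\delta g_0$. It has $H(\Pi)\le\Psi\le n\operatorname{poly}(\ell)$. The transcripts that permit a move have total probability at most $\delta$, since otherwise making those moves would take $\Psi$ below its infimum.

Condition on any other transcript. Then (15) fails for every $k$ and $\mathcal T$. Write $\kappa_t=\kappa_{r_t}(x_t,x'_t)$. Multiplying over the independent clients gives

$$\mathbb E\prod_{t\in\mathcal T}\kappa_t\le e^{1-\lambda|\mathcal T|}.$$

For the remaining probes, the kernel of Lemma 1(a) satisfies

$$1\le Q\le\prod_{t\text{ live}}(1+\kappa_t)^N\le\prod_{t\text{ live}}(1+2^N\kappa_t).$$

Expanding the product,

$$\int(\mathcal L-1)^2dP_0=\mathbb E(Q-1)\le e\big[(1+2^Ne^{-\lambda})^n-1\big]\le\delta.$$

Thus $P_0(\mathcal L<1/2)\le4\delta$. Since $\mathbb EF^\circ=0$, we may replace $Q$ by $Q-1$ in Lemma 1(a). The remaining probes therefore lower the mmse by at most $16\delta$.

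Averaging over transcripts and using (13) and (14),

$$\operatorname{mmse}(\Pi)\le\operatorname{mmse}(O)+4e^{-3\ell/2}+\delta\big(2n+16n(\ell+1)+17\big)\le\operatorname{mmse}(O)+\eta.$$

This completes the proof. ∎

## Appendix E: Proof of Theorem 2

### A. Proof of (a) and (c)

Put $S=\sum_k\xi_k$. A polling message changes the conditional mean of the speaker only, and martingale increments are orthogonal. Hence

$$\mathbb E\|\mathbb E[S|\Pi]\|^2=\sum_k\mathbb E\|\mathbb E[\xi_k|\Pi]\|^2\le2\sum_kI(W_k;\Pi)\le2H(\Pi). \tag{17}$$

The first inequality is the variational formula for divergence, applied to linear functions of $\xi_k$. The second uses independence.

The sub-Gaussian condition gives $\mathbb E\|S\|^4\le b^2$ with $b=4Kd$. Apply Theorem 1 to $F=S\mathbf 1\{\|S\|\le b\}/b$, with $\eta=b^{-2}$. Since $\|S-bF\|_{L^2}\le1$,

$$\|\mathbb E[S|O]\|_{L^2}\le3+\sqrt{2H(\Pi)}.$$

This proves (a).

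For (c), represent the strings by $\xi_k\in\{\pm1\}^d$, and let $F$ be their coordinatewise product divided by $\sqrt d$. A bit error rate of at most $1/4$ implies $\mathbb E\|\mathbb E[F|O]\|^2\ge1/4$. Apply Theorem 1 with $\eta=1/8$. Conditional independence gives $\|\mathbb E[F|\Pi]\|^2\le\|\mathbb E[\xi_k|\Pi]\|^2/d$ for every $k$. Averaging over $k$ and using (17) yields $1/8\le2H(\Pi)/(Kd)$.

### B. A lemma for estimation over several epochs

**Lemma 4.** Suppose each client holds an independent sample $\xi\sim N(\theta,s^2I_d)$, where $\theta\in[-b,b]^d$. Any estimator based on $G$ epochs with $n$ channel uses in total satisfies

$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathcal I/s^2+\pi^2d/b^2},\qquad \mathcal I=\min\{n\Lambda,\ GKd\}.$$

**Proof:** We follow the van Trees argument [23]. Fix any shared randomness and project $\hat\theta$ onto the cube. Give $\theta$ the density $\varpi\propto\prod_i\cos^2(\pi\theta_i/(2b))$, for which $\mathbb E\|\nabla\log\varpi\|^2=\pi^2d/b^2$. Let $S_g$ be the sum of $\xi-\theta$ over epoch $g$. Integration by parts gives

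$$\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\log\varpi(\theta)+s^{-2}\sum_gS_g\Big\rangle=d.$$

Later epochs depend on the data of epoch $g$ only through the outputs $O_{\le g}$. So $S_g$ may be replaced by $m_g=\mathbb E[S_g|\theta,O_{\le g}]$. Given $\theta$, these are martingale differences. Applying (3) conditionally on $(\theta,O_{<g})$, and also $\mathbb E\|S_g\|^2=s^2Kd$, gives $\sum_g\mathbb E\|m_g\|^2\le s^2\mathcal I$. Cauchy–Schwarz completes the proof. ∎

### C. Proof of (b)

For the converse, give the code the inputs $g_k=\operatorname{sign}(\xi_k)$, with $\xi_k\sim N(\theta,I_d)$ and $\theta\in[-1,1]^d$. Each coordinate of $\mathbb Eg_k$ has derivative at least $0.48$ in the corresponding coordinate of $\theta$. Projecting onto the range of this map and inverting it gives an estimator of $\theta$ with error $O(d(D+1/K))$. Lemma 4 now implies

$$n\Lambda+\pi^2d=\Omega\big(d\min\{K,1/D\}\big).$$

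This proves the lower bound when the minimum is large enough. Here $\log n$ is harmless, because there is nothing to prove if $n\ge dK$.

For achievability, let one client send a bit by repeating $\pm\sqrt P$ for $j$ channel uses. The Bhattacharyya bound on the error probability is $(\mathbb Ee^{-P|h|^2})^j=(1+P)^{-j}$. By uniform quantization, a number in $[-1,1]$ can thus be sent with mean squared error $D/4$ in $O(\log^2(2/D))$ uses.

Select $\min\{K,\lceil4/D\rceil\}$ clients uniformly without replacement, and let them send their coordinates in turn. The sampling error and the transmission error each have mean square at most $D/4$ per coordinate. Their sum has mean square at most $D$. ∎

## Appendix F: Proofs of Theorems 3 and 4

*Converse.* Take $f_j(w)=\frac\mu2\|w-\theta_j\|^2$, where $\theta_j\sim N(\theta,\zeta^2I/(\mu^2d))$ and $\theta\in[-R/\sqrt d,R/\sqrt d]^d$. Add independent $N(0,\sigma^2I/d)$ noise to every gradient. Both assumptions hold.

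After removing the known query points, a client's replies are equivalent to one sample from $N(\theta,v^2I/(\mu^2d))$, together with independent randomness whose law does not involve $\theta$. Since $f(w)-f^*=\frac\mu2\|w-\theta\|^2$, Lemma 4 gives

$$\frac1\epsilon\le\frac{2\mu\mathcal I}{dv^2}+\frac{2\pi^2}{\mu R^2}.$$

The last term is at most $1/(2\epsilon)$. So $\mathcal I\ge dv^2/(4\mu\epsilon)$, which is (4).

*Achievability.* The server keeps $w$ in the ball of radius $R$, starting at zero. Each of $J$ clients averages $E_l$ gradients at $w$. This average has mean $\nabla f(w)$, variance at most $v^2$, and second moment at most $B^2=4L^2R^2+v^2$.

Put $a^2=\mu\epsilon/50$. The client projects its average onto the ball of radius $B^2/a$. This adds bias at most $a$ and does not increase the variance. It sends the result with mean squared error $a^2$, which takes $\tilde O(d)$ channel uses by Appendix E. The decoded mean $\hat g$ has bias at most $2a$ and variance at most $2v^2/J+2a^2$.

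The server projects $w-\gamma\hat g$ onto the ball, where $\gamma=\min\{1/(4L),\,J\epsilon/(8v^2)\}$. Use strong convexity, $\|\nabla f\|^2\le2L(f-f^*)$, and Young's inequality for the bias. For $e_g=\mathbb E\|w_g-w^*\|^2$ this gives

$$e_{g+1}\le\Big(1-\frac{\gamma\mu}2\Big)e_g-\gamma\,\mathbb E[f(w_g)-f^*]+\gamma\Big(\frac{2\gamma v^2}J+2\gamma a^2+\frac{12a^2}\mu\Big).$$

The last bracket is at most $\epsilon/2$. Average $w_0,\dots,w_{G-1}$ with weights proportional to $(1-\gamma\mu/2)^{-g}$. Telescoping yields

$$\mathbb Ef(\hat w)-f^*\le\frac{R^2}\gamma\Big(1-\frac{\gamma\mu}2\Big)^G+\frac\epsilon2.$$

Hence $G=\tilde O(L/\mu+v^2/(J\mu\epsilon))$ suffices, with $n=\tilde O(GJd)$. For $\epsilon\le v^2/(JL)$ this is (5).

*Training time.* Substituting (4) in $T=n+GT_0$ gives the lower bound in (6). Substituting (5) with $J=J^*$ gives the upper bound, since $T_0/J^*\le d+T_0/K$. ∎
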